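# What Demonstrations Are Worth: Sharp Regret Bounds for Informed Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far $L$ demonstrations from an imperfect expert can reduce the regret of $T$ episodes of online learning in an MDP with $S$ states, $A$ actions and horizon $H$. Without demonstrations, the minimax rate is $\Psi(T)=\min\{HT,\sqrt{H^3SAT}\}$. We first improve the regret bound of Hao, Jain, Tang and Wen for informed posterior sampling (iPSRL). Under an action gap and a sufficiently deliberate expert, our leading term is $\Psi(\eta_LT)$ up to a logarithm, where $\eta_L=O\big((SH/L)e^{-L\underline p/30}\big)$. Here $\underline p$ is the infimum of the positive visitation probabilities, and it may be zero. This term is optimal up to the logarithm and the constant in the exponent. We then drop the gap assumption. For an expert with deliberateness $\beta$ and knowledgeability $\lambda$, and for $H$ at least of order $\log L$, we show that the minimax regret is
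$$\min\Big\{\Psi(T),\ \Psi\big(T\min\{1,SH/L\}\big)+\frac{HT}{\min\{\beta,\lambda\}}\Big\}$$
up to logarithmic factors. A polynomial-time algorithm attains this rate, whereas iPSRL does not.

## 1 Introduction

An agent that learns only by trial and error pays for each fact about its environment with lost reward. Demonstrations can lower this cost, but they have two defects: they cover only some states, and the demonstrator sometimes errs. A theory of learning from demonstrations should say how much regret each defect leaves behind.

Hao et al. (2023a) studied this question for an expert whose policy is a softmax of the optimal $Q$-function. Their iPSRL algorithm samples from a posterior that accounts for the expert's choices. They assume an action gap $\Delta>0$, a lower bound $\underline p>0$ on all positive visitation probabilities of the optimal policy, and deliberateness $\beta\ge\Delta^{-1}\log\big(3(A-1)(H-1)/\underline p\big)$. Their main result (Theorem 3.5) bounds the Bayesian regret by
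$$O\Big((1+\log T)\sqrt{\varepsilon_LH^4S^2AT}\Big),\qquad \varepsilon_L=\min\Big\{1,\,2SH\big(e^{-L\underline p^2/18}+e^{-L\underline p/36}\big)\Big\}.\tag{1}$$
This shows no benefit from demonstrations until $L$ exceeds $\underline p^{-2}$, so a single rare state can erase the guarantee.

In this paper, we first prove a stronger bound for the same algorithm under weaker hypotheses (Theorem 3.4). The assumption $\underline p>0$ is removed, and the threshold on $\beta$ no longer involves $\underline p$. The exponent improves from $L\underline p^2$ to $L\underline p$, a factor $1/L$ appears in front of it, and the leading term loses a further factor $\sqrt{HS}$. We also obtain exponential decay for every $\beta>0$, at a slower rate.

We then remove the gap assumption and allow the expert's knowledge to be noisy. We give a replay algorithm (Theorem 4.2) and lower bounds (Theorem 5.1) that together identify the minimax regret (Corollary 5.2). The lower bounds also show that the leading term for iPSRL is sharp, and that iPSRL can waste its demonstrations when gaps are small.

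**Related Work.** Posterior sampling for RL was analyzed by Osband et al. (2013). Goo and Hong (2026) recently proved the bound $\tilde O(\sqrt{H^3SAT}+H^2S^2A)$ for arbitrary priors. It applies to iPSRL but does not decrease with $L$. Our Lemma 3.1 replaces $T$ in that bound by the expected number of episodes containing a mistake. The three-term error decomposition and the variance argument in its proof are theirs. Our addition is a way to start the analysis at the first mistake of each episode. Informed posterior sampling has also been studied for bandits (Hao et al., 2023b) and, under gap and reachability conditions, for average-reward MDPs (Tang et al., 2023).

In imitation learning, Rajaraman et al. (2020) used missing-mass arguments to obtain suboptimality of order $SH^2/L$, with an extra logarithm for stochastic experts. Repeating such a policy gives a regret bound linear in $T$. Tiapkin et al. (2024) showed that demonstrations allow policy identification at accuracy $\epsilon$ within $\tilde O(\mathrm{poly}(S,A,H)/(\epsilon^2L))$ episodes. Our criterion is cumulative regret, and we determine the polynomial factors. Without demonstrations, the rate $\Psi(T)$ follows from Domingues et al. (2021) and Zhang et al. (2024).

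## 2 Preliminaries

**Episodic Reinforcement Learning.** The MDP has $S$ states, $A\ge2$ actions and periods $h=0,\dots,H-1$, with $H\ge2$. It has rewards $r_h(s,a)\in[0,1]$, an initial distribution $\nu$ and transition kernels $\theta=(P_h^\theta)_h$. Its optimal values satisfy
$$Q^\theta_h(s,a)=r_h(s,a)+P_h^\theta V^\theta_{h+1}(s,a),\qquad V_h^\theta(s)=\max_aQ_h^\theta(s,a),\qquad V_H^\theta=0.$$
Let $\pi^\theta$ be the policy computed by backward induction. It is greedy for $Q^\theta$ at every state, with a fixed rule for ties.

**Agent's Prior Knowledge.** Only the kernel $\theta^*$ is unknown. It is drawn from an arbitrary prior $\mu_0$ on a set $\Theta$, with no independence assumed between its rows. We write $\pi^*=\pi^{\theta^*}$.

**Offline Datasets.** The dataset $\mathcal D_0$ consists of $L\ge1$ expert trajectories $(\bar s^l_0,\bar a^l_0,\dots,\bar s^l_H)$. Adding the first $t$ online episodes gives $\mathcal D_t$.

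**The Notion of Regret.** Put $\mathrm{gap}_h(s,a)=V_h^{\theta^*}(s)-Q_h^{\theta^*}(s,a)\ge0$. The Bayesian regret of an algorithm $\phi$ is
$$\mathfrak{BR}_T(\phi)=\mathbb E\sum_{t=1}^T\Big(V_0^{\theta^*}(s_0^t)-\sum_hr_h(s_h^t,a_h^t)\Big)=\mathbb E\sum_{t=1}^T\sum_h\mathrm{gap}_h(s_h^t,a_h^t),$$
where the second equality follows by telescoping the Bellman equation.

**Expert's behavioral policy and competence.** We use the model of Hao et al. (2023a). The expert knows $Q^{\theta^*}+\xi$, where $\xi$ has independent $\mathcal N(0,\lambda^{-2})$ entries and is drawn once, independently of $\theta^*$. Given $(\theta^*,\xi)$, the demonstrations are independent runs of the policy
$$\pi^E_h(a\mid s)\propto\exp\big(\beta\,[Q_h^{\theta^*}(s,a)+\xi_h(s,a)]\big).$$
The parameters $\beta,\lambda\in(0,\infty]$ are known. The value $\beta=\infty$ means greedy play, and $\lambda=\infty$ means $\xi=0$.

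Throughout, $\lesssim$ and $\gtrsim$ hide universal constants, and
$$\Psi(n)=\min\{Hn,\sqrt{H^3SAn}\},\quad \iota=1+\log T,\quad \kappa_L=\min\{1,SH/L\},\quad b=\min\{\beta,\lambda\}.$$
The function $\Psi$ is increasing and concave.

## 3 The Informed PSRL Algorithm

Before episode $t$, iPSRL draws $\tilde\theta_t$ from the conditional law of $\theta^*$ given $\mathcal D_{t-1}$. It then follows $\tilde\pi^t=\pi^{\tilde\theta_t}$ for the whole episode. The only property of the posterior that we use is that $\theta^*$ and $\tilde\theta_t$ are i.i.d. given $\mathcal D_{t-1}$.

### 3.1 Prior-dependent Regret Bound

The proof of (1) charges an episode whenever $\tilde\pi^t$ and $\pi^*$ differ anywhere. We charge it only when they differ at a state that is actually visited. Define the time of the first *mistake*, and the expected number of episodes containing one, by
$$\tau_t=\min\{h:\tilde\pi^t_h(s_h^t)\ne\pi^*_h(s_h^t)\},\qquad K=\sum_{t=1}^T\Pr(\tau_t<H),$$
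with $\tau_t=H$ if there is no mistake.

**Lemma 3.1.** *For every prior and every $\beta,\lambda$,*
$$\mathfrak{BR}_T(\phi^{\rm iPSRL})\lesssim\min\Big\{HK,\ \iota\sqrt{H^3SAK}+\iota^2H^2S^2A\Big\}.$$

The proof is in Appendix B. The usual cancellation between true and sampled values fails at time $\tau_t$, because the state at that time is generated by the true model. A change of measure restores the cancellation up to a constant factor and a lower-order term.

To bound $K$, we keep one of the two assumptions behind (1).

**Assumption 3.2.** There is a $\Delta>0$ such that $V_h^\theta(s)-Q_h^\theta(s,a)\ge\Delta$ for all $\theta\in\Theta$, all $(h,s)$ and all $a\neq\pi_h^\theta(s)$.

Let $p_h(s;\theta)$ be the probability that $\pi^\theta$ visits $s$ at period $h<H$ in model $\theta$. Let $\underline p\ge0$ be the infimum of the positive values of $p_h(s;\theta)$. **We allow $\underline p=0$.** Put
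$$\beta_0=\frac{\log\big(3(A-1)(H-1)\big)}{\Delta},\qquad \gamma_\beta=\frac{2\,(1-e^{-\beta\Delta/2})^2}{3\,\big(1+(A-1)e^{-\beta\Delta}\big)^H},$$
and
$$\eta_L=\begin{cases}\min\Big\{1,\ \dfrac{37SH}{L}\,e^{-L\underline p/30}\Big\}&\text{if }\beta\ge\beta_0,\\[3mm] \min\Big\{1,\ \dfrac{3SAH}{\gamma_\beta L}\,e^{-\gamma_\beta L\underline p/2}\Big\}&\text{if }0<\beta<\beta_0.\end{cases}$$

**Lemma 3.3.** *Let $\lambda=\infty$ and $0<\beta<\infty$. Under Assumption 3.2, $\Pr(\tau_t<H)\le\eta_L$ for every $t$.*

The proof is in Appendix C. The idea is that a disagreement at a state of visitation probability $y$ is exponentially unlikely in $Ly$, and is encountered with probability at most $y$. Integrating over $y$ makes a lower bound on $y$ unnecessary.

**Theorem 3.4.** *Let $\lambda=\infty$ and $0<\beta<\infty$. For every prior satisfying Assumption 3.2 and all $L,T\ge1$,*
$$\mathfrak{BR}_T(\phi^{\rm iPSRL})\lesssim\iota\,\Psi(\eta_LT)+\min\{H\eta_LT,\ \iota^2H^2S^2A\}.\tag{2}$$
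*In particular,*
$$\mathfrak{BR}_T(\phi^{\rm iPSRL})\lesssim(1+\log T)\sqrt{\eta_LH^3S^2AT}.\tag{3}$$

*Proof.* Lemma 3.3 gives $K\le\eta_LT$. Substitute this in Lemma 3.1 and use $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ to get (2). Bounding the last minimum in (2) by the geometric mean of its arguments gives (3). ∎

**Remark 3.5.** (a) The hypotheses of (1) imply $\beta\ge\beta_0$, and then $\eta_L\le\varepsilon_L$. This is immediate for $L\ge19$, and $\varepsilon_L=1$ for $L\le18$. Hence (3) improves (1) by at least a factor of order $\sqrt H$ for all parameter values.

(b) The first term of (2) dominates when $\eta_LT\le SAH$ or $\eta_LT\ge\iota^2S^3AH$. In those ranges the improvement is at least of order $\sqrt{HS\varepsilon_L/\eta_L}$.

(c) For $\beta\ge\beta_0$, the first term is $O(\iota H^2S\sqrt{AT/L})$ even when $\underline p=0$.

## 4 Learning without a Gap

### 4.1 The Informed Replay Algorithm

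We now drop Assumption 3.2 and allow any $\beta$ and $\lambda$. The next algorithm copies demonstrated actions for as long as it can. It passes the rest of the episode to a *base learner*, which sees only the episodes passed to it.

> **Algorithm 1: Informed Replay.** At the start of each episode, set $j=0$. At period $h$, in state $s$:
>
> 1. Find the smallest $l\in\{j+1,\dots,L\}$ with $\bar s_h^l=s$.
> 2. If it exists, play $\bar a_h^l$ and set $j=l$.
> 3. Otherwise, *hand over*: the base learner acts from period $h$ to the end of the episode.

Passing control from a guide to a learner also appears in jump-start RL (Uchendu et al., 2023). Scanning a log for the next matching record resembles the evaluator of Li et al. (2011). Here the scan ensures that every copied action comes from a trajectory not yet examined in the current episode.

**Lemma 4.1.** *Fix $(\theta^*,\xi)$ and average over $\mathcal D_0$. In each episode, the probability of a handover is at most $\min\{1,SH/(L+1)\}$. The expected sum of gaps before the handover is at most the expected sum of gaps along an expert trajectory.*

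*Proof.* Extend $\mathcal D_0$ to an infinite i.i.d. sequence and run the scan with no upper limit on $l$. Let $q_h$ be the expert's state distribution at period $h$.

Given everything examined before period $h$, the trajectories with index above $j$ are fresh expert trajectories. If $q_h(s_h)>0$, the increase in $j$ is therefore geometric with mean $1/q_h(s_h)$, and the copied action has law $\pi_h^E(\cdot\mid s_h)$. By induction, the unlimited scan generates a trajectory with exactly the expert's law. In particular, $q_h(s_h)>0$ almost surely, and the final value of $j$ has expectation
$$\sum_h\sum_{s:\,q_h(s)>0}q_h(s)\cdot\frac1{q_h(s)}\le SH.$$
Algorithm 1 agrees with the unlimited scan until $j$ exceeds $L$. Markov's inequality gives the first claim. Since gaps are nonnegative, the second follows as well. ∎

### 4.2 Regret Bound

For the base learner we use Theorem 1 of Zhang et al. (2024). It gives a polynomial-time algorithm for tabular MDPs with unknown transitions and unknown initial distribution. For any $n\ge1$ and $\delta\in(0,1)$, its regret over $n$ episodes is
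$$O\Big(\min\Big\{Hn,\sqrt{H^3SAn\log^5(SAHn/\delta)}\Big\}\Big)$$
with probability at least $1-\delta$. We restart it on epochs of lengths $2^i$, $i\ge0$, with $\delta=2^{-i-1}$. Since $\Psi(n/2)\le\Psi(n)/\sqrt2$, the expected regret after any $n\le T$ episodes is $O\big(\Psi(n)\log^{5/2}(2SAHT)\big)$.

**Theorem 4.2.** *For every fixed MDP, and hence for every prior, the expected regret of Informed Replay is at most*
$$HT\Big(\frac{\log A}{\beta}+\frac{\sqrt{2\log A}}{\lambda}\Big)+O\Big(\Psi(\kappa_LT)\log^{5/2}(2SAHT)\Big).$$

*Proof.* We first bound the gaps collected before handovers. For a vector $z\in\mathbb R^A$ and $\pi\propto e^{\beta z}$, the entropy of $\pi$ is at most $\log A$, which gives $\max_az_a-\sum_a\pi_az_a\le(\log A)/\beta$. Taking $z=Q_h^{\theta^*}(s,\cdot)+\xi_h(s,\cdot)$ yields
$$\sum_a\pi_h^E(a\mid s)\,\mathrm{gap}_h(s,a)\le\frac{\log A}\beta+\max_a\xi_h(s,a)-\xi_h(s,\pi_h^*(s)).$$
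The expert's state at period $h$ is independent of $\xi_h$, and $\mathbb E\max_a\xi_h(s,a)\le\sqrt{2\log A}/\lambda$. Lemma 4.1 now gives the first term.

Next, condition on $\mathcal D_0$. The replayed parts of the episodes are then i.i.d. and unaffected by the base learner. Let $q$ be the handover probability. There is nothing to bound if $q=0$.

If $q>0$, add to the MDP a waiting state with zero reward and action-independent transitions. Choose these transitions and the initial distribution so that the first period-state pair outside the waiting state has the law of the handover pair, conditional on a handover. Each handed-over episode is presented to the base learner with waiting steps in place of the replayed part. Doing so requires no knowledge of that law.

The base learner thus interacts with a fixed MDP on $S+1$ states. Gaps vanish at the waiting state and are unchanged elsewhere. The number of episodes it receives is $\mathrm{Bin}(T,q)$, independently of what happens within them. By concavity of $\Psi$, the expected sum of gaps after handovers is $O\big(\Psi(T\,\mathbb Eq)\log^{5/2}(2SAHT)\big)$. Lemma 4.1 gives $\mathbb Eq\le\kappa_L$. ∎

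## 5 Lower Bounds

An *instance* is a choice of $(r,\nu,\mu_0)$, all known to the algorithm.

**Theorem 5.1.** *Let $S\ge3$, $A\ge2$, $H\ge4$ and $L,T\ge1$.*

*(a) For every $p\in[0,1/(5SH)]$ there is an instance satisfying Assumption 3.2, with $\underline p\ge p$, on which every algorithm $\phi$ has, for all $\beta$ and $\lambda$,*
$$\mathfrak{BR}_T(\phi)\gtrsim e^{-10Lp}\,\Psi(\kappa_LT).$$

*(b) If $b<\infty$ and $H\ge8\log(2L)+6$, there is an instance on which every algorithm $\phi$ has*
$$\mathfrak{BR}_T(\phi)\gtrsim\frac{\min\{\Psi(T),HT/b\}}{\log(2L)},$$
*and on which*
$$\mathfrak{BR}_T(\phi^{\rm iPSRL})\gtrsim\frac{\Psi(T)}{\sqrt{\log(2L)}}.$$

The proof is in Appendix D. Part (a) hides bandit problems at rarely visited states. Part (b) hides them behind a sequence of nearly tied decisions, which an imperfect expert seldom gets through.

Let $\mathfrak{BR}^*$ be the supremum over instances of $\inf_\phi\mathfrak{BR}_T(\phi)$, and put
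$$\Gamma=\min\{\Psi(T),\ \Psi(\kappa_LT)+HT/b\}.$$

**Corollary 5.2.** *Let $S\ge3$ and $H\ge4$. If $b=\infty$ or $H\ge8\log(2L)+6$, then*
$$\frac{\Gamma}{\log(2L)}\lesssim\mathfrak{BR}^*\lesssim\Gamma\log^{5/2}(2SAHT).$$

*Proof.* For the upper bound, run the base learner alone if $\Gamma=\Psi(T)$, and run Informed Replay otherwise. For the lower bound, note that $\Gamma\le\Psi(\kappa_LT)+\min\{\Psi(T),HT/b\}$. Apply Theorem 5.1(a) with $p=0$ to the first term. Apply Theorem 5.1(b) to the second, which vanishes if $b=\infty$. ∎

**Remark 5.3.** (a) Suppose $\beta\ge\beta_0$ and $\underline p\ge p$, where $p\le1/(5SH)$. Then $\eta_L\lesssim\kappa_Le^{-Lp/30}$, so the first term of (2) is $O\big(\iota e^{-Lp/60}\Psi(\kappa_LT)\big)$. Theorem 5.1(a) matches this up to $\iota$ and the constant in the exponent. The gap of the hard instance shrinks with $T$, so this optimality concerns bounds that depend on $\Delta$ only through $\beta\Delta$.

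(b) The lower bound for iPSRL in Theorem 5.1(b) holds however large the finite value $b$ is. Without a gap condition, iPSRL therefore misses the minimax rate by a polynomial factor when $b$ is large and $L\gg SH$.

## 6 Conclusions

Demonstrations reduce the number of episodes in which an agent has to learn from $T$ to about $T\min\{1,SH/L\}$. With an action gap and a deliberate expert, iPSRL achieves this reduction, and it gains a further exponential factor when no visited state is rare. Without a gap, relying on the expert costs about $H/\min\{\beta,\lambda\}$ per episode, and replay attains the resulting minimax rate.

Three questions remain open: whether the second term of (2) is needed, the exact constant in the exponent, and the minimax rate for finite $b$ when $L$ is exponential in $H$.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Computing*.
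- M. G. Azar, I. Osband, R. Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- T. Cover, J. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- D. Foster, Y. Han, J. Qian, A. Rakhlin (2024). Online estimation via offline estimation: an information-theoretic framework. *NeurIPS*.
- T. Goo, K. Hong (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- B. Hao, R. Jain, D. Tang, Z. Wen (2023a). Bridging imitation and online reinforcement learning: an optimistic tale. arXiv:2303.11369.
- B. Hao, R. Jain, T. Lattimore, B. Van Roy, Z. Wen (2023b). Leveraging demonstrations to improve online learning: quality matters. arXiv:2302.03319.
- T. S. Jayram (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*.
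- L. Li, W. Chu, J. Langford, X. Wang (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*.
- I. Osband, D. Russo, B. Van Roy (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
- N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran (2020). Toward the fundamental limits of imitation learning. arXiv:2009.05990.
- D. Tang, D. Ye, B. Hao, R. Jain, Z. Wen (2023, revised). Informed posterior sampling: more efficient online learning with few offline demonstrations in average-reward MDPs. arXiv:2310.11531.
- D. Tiapkin et al. (2024). Demonstration-regularized RL. *ICLR*. arXiv:2310.17303.
- I. Uchendu et al. (2023). Jump-start reinforcement learning. *ICML*.
- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du (2024). Settling the sample complexity of online reinforcement learning. *COLT*. arXiv:2307.13586.

## Appendix A Auxiliary Lemmas

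For distributions $P,Q$ on the states, let $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Let $\sigma_P(f)$ be the standard deviation of $f$ under $P$. Along a trajectory, $P_h$ abbreviates $P_h(\cdot\mid s_h,a_h)$.

**Lemma A.1.** *If $f$ takes values in an interval of length $B$ and $d=d(P,Q)$, then*
$$|(Q-P)f|\le2\sigma_P(f)d+Bd^2,\qquad\sigma_Q(f)\le\sigma_P(f)+Bd.$$

*Proof.* Shift $f$ so that $Pf=0$, and hence $|f|\le B$. For the first bound, write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and apply Cauchy–Schwarz. For the second, $\sigma_Q(f)\le\|f\sqrt Q\|_2\le\|f\sqrt P\|_2+Bd$. ∎

The next lemma is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). We give a direct proof.

**Lemma A.2.** *Run a deterministic Markov policy from $\nu$ under kernels $P$ and $\tilde P$. For any function $F$ of the trajectory with values in $[0,H]$,*
$$\mathbb E_PF\le2\,\mathbb E_{\tilde P}F+2H\,\mathbb E_P\sum_hd(P_h,\tilde P_h)^2.$$

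*Proof.* Put $d_h=d(P_h,\tilde P_h)$, $Z_h=\sqrt{\tilde P_h(s_{h+1})/P_h(s_{h+1})}$ and $Y_h=\prod_{i<h}Z_i$. Under $P$, conditionally on $s_0,\dots,s_h$, we have $\mathbb E(1-Z_h)=d_h^2/2$ and $\mathbb E(1-Z_h)^2\le d_h^2$.

Let $\chi(y)=(1-y)_+^2$. If $y\ge1$, then $\chi(yZ_h)\le(1-Z_h)^2$. If $0\le y<1$, expanding $(1-y+y(1-Z_h))^2$ gives
$$\mathbb E\chi(yZ_h)\le\chi(y)+y(1-y)d_h^2+y^2d_h^2.$$
In both cases $\mathbb E\chi(yZ_h)\le\chi(y)+d_h^2$. Since $\chi(Y_0)=0$, we obtain $\mathbb E_P\chi(Y_H)\le\mathbb E_P\sum_hd_h^2$.

Finally, multiply the inequality $1\le2Y_H^2+2\chi(Y_H)$ by $F$, take expectations, and use $\mathbb E_P[Y_H^2F]\le\mathbb E_{\tilde P}F$. ∎

The following variance bound (Azar et al., 2017; Goo and Hong, 2026) is stated here from a stopping time.

**Lemma A.3.** *Run a deterministic Markov policy under $P$, and let $\tau\le H$ be a stopping time of the states. If $|f_h|\le H$ and $f_H=0$, then*
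$$\mathbb E\sum_{h=\tau}^{H-1}\sigma_{P_h}^2(f_{h+1})\le2H\,\mathbb E\sum_{h=\tau}^{H-1}|f_h(s_h)-P_hf_{h+1}|.$$

*Proof.* The left side equals $\mathbb E\sum_{h\ge\tau}[f_{h+1}(s_{h+1})^2-(P_hf_{h+1})^2]$. Since $f_H=0$, shifting the index bounds it by $\mathbb E\sum_{h\ge\tau}[f_h(s_h)^2-(P_hf_{h+1})^2]$. Now use $x^2-y^2\le2H|x-y|$ for $|x|,|y|\le H$. ∎

**Lemma A.4.** *Let $\hat P$ be the empirical law of $n$ independent draws from $P$, where $1\le n<T$. Fix $f$ with values in $[0,H]$. With probability at least $1-T^{-2}$,*
$$d(\hat P,P)^2\le\frac{3S\iota}n,\qquad|(\hat P-P)f|\le2\sigma_P(f)\sqrt{\frac\iota n}+\frac{2H\iota}n.\tag{4}$$

*Proof.* The method of types gives $\Pr(\mathrm{KL}(\hat P\|P)>y)\le(n+1)^Se^{-ny}$ (Cover and Thomas, 2006, Theorem 11.2.1). Since $d^2\le\mathrm{KL}$, the first bound fails with probability at most $1/(2T^2)$. Bernstein's inequality gives the same for the second, because $\log(4T^2)\le2\iota$. ∎

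## Appendix B Proof of Lemma 3.1

Write $R=\mathfrak{BR}_T(\phi^{\rm iPSRL})$. Gaps vanish before $\tau_t$, and their conditional expected sum from $\tau_t$ onward is at most $H\mathbf 1\{\tau_t<H\}$. Hence $R\le HK$.

For the other bound we suppress the episode index. Let $P,V$ be the kernel and optimal value of $\theta^*$, and let $\tilde P,\tilde V$ be those of $\tilde\theta_t$. Define
$$D_h=\tilde V_h-V_h,\qquad e_h=(\tilde P_h-P_h)\tilde V_{h+1},$$
$$W=\mathbb E\sum_t\sum_{h\ge\tau}|e_h|,\qquad U=\mathbb E\sum_t\sum_hd(P_h,\tilde P_h)^2.$$

**Step 1: starting at the first mistake.** Because $a_h$ is greedy in the sampled model, the two Bellman equations give
$$D_h(s_h)-P_hD_{h+1}=e_h-\mathrm{gap}_h(s_h,a_h).\tag{5}$$
Summing from $\tau$ and using $D_H=0$,
$$D_\tau(s_\tau)=\mathbb E\Big[\sum_{h\ge\tau}(e_h-\mathrm{gap}_h)\ \Big|\ \theta^*,\tilde\theta_t,\tau,s_0,\dots,s_\tau\Big].$$
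Writing $x_\pm$ for positive and negative parts, it follows that
$$\sum_t\mathbb E\,D_\tau(s_\tau)_+\le W,\qquad R\le W+\sum_t\mathbb E\,D_\tau(s_\tau)_-.\tag{6}$$

For two models $\theta,\theta'$, consider the process that moves under $\theta$ and takes the common action of $\pi^\theta$ and $\pi^{\theta'}$. Stop it at their first disagreement $\tau$, or at $H$. Let $F(\theta,\theta')$ be the expectation of $(V^{\theta'}_\tau(s_\tau)-V^\theta_\tau(s_\tau))_+$ for this process.

Given the two models, $\mathbb E\,D_\tau(s_\tau)_+=F(\theta^*,\tilde\theta_t)$. The stopping rule and the actions taken before it are symmetric in the two models. Lemma A.2 therefore gives, under the same conditioning,
$$\mathbb E\,D_\tau(s_\tau)_-\le2F(\tilde\theta_t,\theta^*)+2H\,\mathbb E\sum_hd(P_h,\tilde P_h)^2.$$
The pair $(\theta^*,\tilde\theta_t)$ is exchangeable, so $\mathbb EF(\tilde\theta_t,\theta^*)=\mathbb EF(\theta^*,\tilde\theta_t)$. Together with (6), this yields
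$$R\le3W+2HU.\tag{7}$$

**Step 2: concentration.** For a triple $x=(h,s,a)$, let $n$ be the number of online visits before episode $t$, and let $\hat P$ be the empirical law of the resulting next states. Call a model $\theta$ *accurate* at $(t,x)$ if $n=0$, or if (4) holds with the row $P_h^\theta(\cdot\mid s,a)$ and $f=V_{h+1}^\theta$.

Given $\theta^*$, the successive transitions from $x$ can be drawn in advance as an i.i.d. sequence. Lemma A.4 and a union bound over $n$ show that $\theta^*$ is inaccurate at $(t,x)$ with probability at most $1/T$. The same holds for $\tilde\theta_t$, since $(\tilde\theta_t,\mathcal D_{t-1})$ and $(\theta^*,\mathcal D_{t-1})$ have the same law.

Call a step $(t,h)$ *regular* if its visited triple has $n\ge1$ and both models are accurate there. The expected number of other steps is at most $3SAH$. Each contributes at most $H$ to the sum defining $W$ and at most $2$ to the sum defining $U$.

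At a regular step put $u=\iota/n$. A triple is visited at most once per episode, so its visits have distinct values of $n$. Thus
$$\sum_{\text{regular steps}}u\le\Lambda:=SAH\iota^2.$$
At regular steps the triangle inequality gives $d(P_h,\tilde P_h)^2\le12Su$. Hence
$$U\lesssim S\Lambda.\tag{8}$$

**Step 3: local errors.** At a regular step we use the decomposition of Goo and Hong (2026),
$$e_h=(\tilde P_h-\hat P)\tilde V_{h+1}+(\hat P-P_h)V_{h+1}+(\hat P-P_h)D_{h+1}.$$
Accuracy bounds the first two terms, and Lemma A.1 bounds the third. Lemma A.1 also gives
$$\sigma_{\tilde P_h}(\tilde V_{h+1})\le\sigma_{P_h}(V_{h+1})+\sigma_{P_h}(D_{h+1})+H\sqrt{12Su}.$$
Consequently,
$$|e_h|\lesssim\sqrt u\,\sigma_{P_h}(V_{h+1})+\sqrt{Su}\,\sigma_{P_h}(D_{h+1})+HSu.$$
Let $X=\mathbb E\sum_t\sum_{h\ge\tau}\sigma^2_{P_h}(V_{h+1})$, and define $Y$ in the same way with $D$ in place of $V$. By Cauchy–Schwarz,
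$$W\lesssim\sqrt{\Lambda X}+\sqrt{S\Lambda Y}+HS\Lambda.\tag{9}$$

**Step 4: variances.** We apply Lemma A.3 conditionally on the two models. The quantities $V_h(s_h)-P_hV_{h+1}$ are nonnegative, and their sum over $h\ge\tau$ has expectation $\mathbb EV_\tau(s_\tau)\le H\Pr(\tau<H)$. Therefore $X\le2H^2K$. By (5), (7) and (8),
$$Y\le2H(W+R)\lesssim HW+H^2S\Lambda.$$
Substituting in (9) gives $W\lesssim H\sqrt{\Lambda K}+\sqrt{HS\Lambda W}+HS\Lambda$. Since $W$ is finite, $W\lesssim H\sqrt{\Lambda K}+HS\Lambda$. Finally, (7) and (8) give
$$R\lesssim\iota\sqrt{H^3SAK}+\iota^2H^2S^2A.\qquad∎$$

## Appendix C Proof of Lemma 3.3

By Assumption 3.2, the expert plays the optimal action at every state with probability at least $w=(1+(A-1)e^{-\beta\Delta})^{-1}$.

For each action $a$, partition the other actions into $m$ groups as follows.

- If $\beta<\beta_0$, use singletons, and put $m=A-1$ and $g=\beta\Delta$.
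- If $\beta\ge\beta_0$, use a single group, and put $m=1$ and $g=\log3$.

In both cases, when $a$ is optimal, the expert plays $a$ with at least $e^g$ times the probability of any one group. Put $\gamma=\frac23w^H(1-e^{-g/2})^2$. In the first case $\gamma=\gamma_\beta$. In the second, $w^H\ge\big(1+\frac1{3(H-1)}\big)^{-H}\ge\frac9{16}$, so $\gamma\ge\frac38(1-3^{-1/2})^2>\frac1{15}$.

Fix $(h,s)$. For a set of actions $B$, let $N(B)$ count the demonstrations that visit $(h,s)$ and choose an action in $B$. Define the *lead* of $a$ by
$$Z(a)=\min_B\,[N(\{a\})-N(B)],$$
where $B$ ranges over the groups of $a$. Leads depend only on $\mathcal D_0$, and $Z(a)+Z(a')\le0$ whenever $a\ne a'$.

Condition on $\theta^*=\theta$, let $a=\pi_h^\theta(s)$, and fix one of its groups $B$. A demonstration is counted in $N(\{a\})$ with some probability $\alpha\ge w^Hp_h(s;\theta)$, as one sees by keeping only trajectories whose actions through period $h$ are all optimal. It is counted in $N(B)$ with probability at most $e^{-g}\alpha$. Hence, for $0\le c\le g$,
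$$\mathbb E\,e^{-c(N(\{a\})-N(B))}\le\big[1-\alpha(1-e^{-c})+\alpha e^{-g}(e^c-1)\big]^L\le e^{-L\alpha(1-e^{-c})(1-e^{c-g})}.$$
Apply Markov's inequality with $c=g$ and with $c=g/2$, and take a union bound over the groups. For $z\ge0$,
$$\Pr(Z(a)\le-z\mid\theta)\le me^{-gz},\qquad\Pr(Z(a)\le z\mid\theta)\le m\exp\Big(\frac{gz}2-\frac32\gamma Lp_h(s;\theta)\Big).\tag{10}$$

Let $\mathcal E_{h,s}=\{\tilde\pi_h^t(s)\ne\pi_h^*(s)\}$. On this event, either $Z(\pi_h^*(s))\le z$ or $Z(\tilde\pi_h^t(s))\le-z$. The first bound in (10) is uniform in $\theta$, and $(\tilde\theta_t,\mathcal D_0)$ has the law of $(\theta^*,\mathcal D_0)$. So the second alternative has probability at most $me^{-gz}$. For $y>0$, choosing $z=\gamma Ly/g$ gives
$$\Pr\big(\mathcal E_{h,s},\ p_h(s;\theta^*)\ge y\big)\le2me^{-\gamma Ly}.$$
A positive visitation probability is at least $\underline p$. Integrating over $y$ and writing $v=\gamma L\underline p$,
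$$\mathbb E\big[p_h(s;\theta^*)\mathbf 1_{\mathcal E_{h,s}}\big]\le2m\int_0^\infty e^{-\gamma L\max\{y,\underline p\}}dy=\frac{2m(1+v)e^{-v}}{\gamma L}\le\frac{2.43\,m}{\gamma L}e^{-v/2}.$$
The last step uses $(1+v)e^{-v/2}\le2e^{-1/2}$.

The agent follows $\pi^*$ until its first mistake, so
$$\Pr(\tau_t=h,\ s_h^t=s\mid\theta^*,\tilde\theta_t)\le p_h(s;\theta^*)\mathbf 1_{\mathcal E_{h,s}}.$$
Summing over the $SH$ pairs and substituting the values of $m$ and $\gamma$ proves the lemma. ∎

## Appendix D Proof of Theorem 5.1

Both parts use one family of instances. It combines the waiting-state construction of Domingues et al. (2021) with rare states as in Rajaraman et al. (2020). The testing argument follows Auer et al. (2002).

### D.1 The instances

There is a *hub*, an absorbing *sink*, and $k=S-2$ states called *lanes*. Episodes start at the hub. Choose an integer $\ell\ge0$ with $2\ell+4\le H$, and put $J=\lfloor H/(2\ell+4)\rfloor$. Choose parameters satisfying
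$$0<\rho\le\frac1k,\qquad0<f\le\frac14,\qquad Jk\rho f\le\frac18,\qquad0<\delta'\le\delta:=\frac f8\min\Big\{1,\sqrt{\frac A{f\rho T}}\Big\}.$$
The first $J(\ell+2)\le H/2$ periods form $J$ blocks of length $\ell+2$. Each block works as follows.

- In its first period, the hub moves to each lane with probability $\rho$, whatever the action. In all other circumstances the agent stays at the hub.
- In the next $\ell$ periods, each lane is a *gate*. Action 1 stays in the lane. Any other action leads to the sink with probability $f-\delta+\delta'$ and to the hub otherwise.
- In its last period, each lane is a *fork*. At fork $x$, action $a$ leads to the sink with probability $f-\delta\mathbf 1\{a=\theta_x\}$ and to the hub otherwise.

At other periods the lanes are unreachable, and we let them lead to the sink. Under the prior, the $Jk$ labels $\theta_x$ are independent uniform actions.

Every action at a gate or fork pays $1/2$. Elsewhere, action 1 pays $1/2$ and the others pay $0$. In addition, the hub pays $1/2$ in each period $h\ge H/2$. Avoiding the sink is therefore worth $G=\lfloor H/2\rfloor/2\in[H/6,H/4]$.

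Under any policy, the probability of ever reaching the sink is at most $Jk\rho f\le1/8$. Backward induction shows that the unique optimal action is $\theta_x$ at fork $x$ and action 1 everywhere else. It also shows that $V^\theta$ does not depend on the labels.

Let $v_j\in[7/8,1]$ be the probability that the optimal policy avoids the sink, starting from the hub after block $j$. In block $j$, a wrong action has gap $\delta Gv_j$ at a fork and $\delta'Gv_j$ at a gate. All other wrong actions have gap $1/2$. Thus Assumption 3.2 holds.

**Lemma D.1.** *Suppose that each fork is absent from $\mathcal D_0$ with probability at least $u$. Then every algorithm satisfies*
$$\mathfrak{BR}_T\ge uJk\rho TH\delta'/28.$$
*If the algorithm always plays action 1 at gates, $\delta'$ can be replaced by $\delta$.*

*Proof.* Fix a fork $x$. Outside $x$, neither the transitions nor the optimal $Q$-values depend on $\theta_x$. The likelihood of a dataset that avoids $x$ therefore does not depend on $\theta_x$. Condition on such a dataset, on the other labels, and on the algorithm's random seed. The label $\theta_x$ is still uniform.

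Let $\mathbb P_a$ be the law of the online history when $\theta_x=a$. Let $\mathbb P_0$ be its law when every action at $x$ leads to the sink with probability $f$. The expected number of visits to $x$ is at most $\rho T$. The chain rule and the Bernoulli bound $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$ give
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\rho T\,\mathrm{kl}(f,f-\delta)\le\frac{2\rho T\delta^2}f\le\frac A{32}.$$
By the inequalities of Pinsker and Jensen, $A^{-1}\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le1/8$. Any guess of $\theta_x$ based on the history is thus correct with probability at most $1/A+1/8\le5/8$.

In episode $t$, consider the start of the block containing $x$. Define the guess to be the action the algorithm would play at $x$ if it now entered that lane. Leave the guess blank if the agent is in the sink or would leave the lane at a gate. This is a function of the history so far, because passage through the gates under action 1 is deterministic.

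With probability at least $7/8-5/8=1/4$, the agent is at the hub and the guess differs from $\theta_x$. It then enters the lane with probability $\rho$ and incurs a gap of at least $7G\delta'/8\ge7H\delta'/48$. If it never leaves at a gate, the same holds with $\delta$. Different forks are charged for disjoint steps, so summing over episodes and forks proves the lemma. ∎

### D.2 Proof of part (a)

Take $\ell=0$, $f=1/4$, $\delta'=\delta$ and $\rho=\max\{5p,\kappa_L/(SH)\}$. Since $\rho\le1/(SH)$, the parameter constraints hold.

Under the optimal policy, the hub has probability at least $1/2$ in every period, and each fork has probability at least $7\rho/8$. Once the sink is reachable, it has probability at least $\rho(f-\delta)\ge7\rho/32$. Hence $\underline p\ge\rho/5\ge p$.

Given $(\theta^*,\xi)$, each demonstration independently visits a given fork with probability at most $\rho$. Since $\rho L\le5Lp+1$, we may take
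$$u=(1-\rho)^L\ge e^{-2\rho L}\ge e^{-2-10Lp}.$$
We have $Jk\gtrsim SH$, so Lemma D.1 gives
$$\mathfrak{BR}_T\gtrsim e^{-10Lp}SH^2\min\{\rho T,\sqrt{A\rho T}\}=e^{-10Lp}\,\Psi(SH\rho T)\ge e^{-10Lp}\,\Psi(\kappa_LT).\qquad∎$$

### D.3 Proof of part (b)

Take $\ell=\lceil4\log(2L)\rceil$, $\rho=1/k$, $f=1/(8J)$ and $\delta'=\min\{\delta,1/(bH)\}$. The hypothesis on $H$ ensures $2\ell+4\le H$. The gap $z$ at any gate is at most $\delta'G\le1/(4b)$.

We bound the expert's probability of playing action 1 at a gate by comparing it with action 2 alone. After averaging over the noise at that gate, this probability is at most
$$\Pr\big(\zeta/\beta+\xi_2-\xi_1\le z\big),$$
where $\zeta$ is standard logistic, $\xi_1,\xi_2$ are $\mathcal N(0,\lambda^{-2})$, and all three are independent. The variable on the left is symmetric and has density at most $\min\{\beta/4,\lambda/(2\sqrt\pi)\}\le b/3$. The probability is therefore at most $1/2+1/12<3/4$.

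The noise is independent across gates, so a given demonstration reaches a given fork with probability at most $(3/4)^\ell\le1/(2L)$. By a union bound over demonstrations, we may take $u=1/2$.

Lemma D.1 now gives $\mathfrak{BR}_T\gtrsim\min\{JTH\delta,\ JT/b\}$ for every algorithm. Since $J\gtrsim H/\ell$ and $k\ge S/3$,
$$JTH\delta\gtrsim\min\{HT,\ H\sqrt{JSAT}\}\gtrsim\frac{\Psi(T)}{\sqrt\ell},\qquad\frac{JT}b\gtrsim\frac{HT}{b\ell}.$$
This proves the first claim.

Action 1 is the unique optimal action at every gate in every model of the prior, so iPSRL always plays it. The second statement of Lemma D.1 then gives $\mathfrak{BR}_T(\phi^{\rm iPSRL})\gtrsim JTH\delta\gtrsim\Psi(T)/\sqrt\ell$. ∎
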